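\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\DeclareMathOperator{\re}{Re}

\title{Higher-order bounds for the M/M/$s$ queue with random arrival rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the arrival rate of an M/M/$s$ queue is random, with known range and known first $n$ moments. For $n=2$, tight bounds for the expected waiting time are known to be attained by two-point distributions. We study when their analogues for larger $n$, the principal representations of the moments, remain extremal. They do so for every $n$ and $s$ if $s\le a+\sqrt{3a}$, where $a$ is the smallest possible offered load. They do so on every stable range for $n=3$ if and only if $s\neq3$, and for $n=4$ if and only if $s\notin\{4,5\}$. This gives closed-form tight bounds that use skewness and kurtosis. For fixed $n$ and all sufficiently large $s$, they are extremal on every stable range if and only if $n\le10$. The proofs rest on the signs of higher derivatives of the expected waiting time with respect to the arrival rate.

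\medskip\noindent
\emph{Key words:} moment bounds, M/M/$s$ queue, Poisson mixture model, higher-order convexity, rational queueing
\end{abstract}

\section{Introduction}

The demand for a service is seldom known when capacity is chosen. A standard way to model this is to let customers arrive according to a Poisson process whose rate is a random variable $\Lambda$. If only a few statistics of $\Lambda$ are available, one asks for the best and the worst performance compatible with them.

Van Eekelen, Hanasusanto, Hasenbein and van Leeuwaarden \cite{EHHL} answered this question for the M/M/$s$ queue when the range, mean and variance of $\Lambda$ are given. They proved that the expected waiting time has a nonnegative third derivative in the arrival rate, and deduced that the tight bounds are attained by explicit two-point distributions \cite[Theorem~1]{EHHL}. Their numerical results also show that the two bounds can be far apart. It is therefore natural to use more moments.

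For $n$ moments, classical theory supplies two candidates for the extremal distributions, called the lower and upper principal representations. They are extremal on every range precisely when the derivative of order $n+1$ is nonnegative. For one or two servers all derivatives are positive. For three or more servers this is false, and the answer depends on $n$, on $s$ and on the load.

Our contributions are the following (Theorems~\ref{thm:main} and~\ref{thm:sharp}). Here $\mu$ is the service rate, and the range $[\lo,\hi]$ of $\Lambda$ is always stable, meaning $\hi<s\mu$.
\begin{itemize}
\item If $s\mu\le\lo+\sqrt{3\lo\mu}$, the principal representations give the tight bounds for \emph{any number of moments} and any number of servers. The condition says that staffing follows the square-root rule with a safety factor of at most $\sqrt3$ at every possible arrival rate.
\item With \emph{three moments} they give the tight bounds on every range if and only if $s\ne3$. With \emph{four moments} they do so if and only if $s\notin\{4,5\}$.
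\item For fixed $n$ and all sufficiently large $s$, they give the tight bounds on every range if and only if $n\le10$. We do not compute how large $s$ must be.
\end{itemize}
The theorem of \cite{EHHL} is the case $n=2$, and our proofs do not use it.

Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:bounds} presents the bounds, Section~\ref{sec:rational} uses them in a pricing problem, and Section~\ref{sec:concl} lists open questions. The derivatives are analyzed in the appendices.

\subsection{Related literature}\label{sec:lit}

\emph{Random arrival rates.}
Poisson mixtures are used to describe overdispersion and forecast errors in call centers \cite{JK,Whitt06}. The problem of bounding the M/M/$s$ waiting time over all mixing distributions with given moments is taken from \cite{EHHL}, which is the closest work to ours.

\emph{Moment bounds.}
The extremal property of principal representations is the Markov--Krein theorem \cite{KS,KN}. Denuit, Lef\`evre and Shaked \cite{DLS} develop it in the language of higher-order convex stochastic orders. We add nothing to this general theory; our task is to decide when it applies. In queueing it has mostly been used for interarrival and service times \cite{Eckberg,GO}. There too the natural candidates need not be extremal, as van Leeuwaarden \cite{vL} recently showed for the GI/GI/1 queue.

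\emph{Convexity of higher order.}
Grassmann \cite{Grassmann} and Lee and Cohen \cite{LC} proved that the mean queue size is convex in the load. The third derivative was treated by Randhawa \cite{Randhawa} for the queue size and in \cite{EHHL} for the waiting time. We know of no earlier results on the signs of the derivatives of order four and higher for general $s$. Like \cite{Grassmann,Randhawa,EHHL}, we combine exact formulas for derivatives with an upper bound on the Erlang-C formula. To treat all orders at once we also let the load be complex. That step adapts the induction by which Saff and Varga \cite{SV} obtained zero-free parabolic regions for polynomials with a three-term recurrence. Our analysis for large $s$ uses the scaling of Halfin and Whitt \cite{HW}.

\emph{Rational queueing.}
The unobservable queue of Edelson and Hildebrand \cite{EH} was studied with a random arrival rate by Chen and Hasenbein \cite{CH}. The maximin version that we use is due to \cite{EHHL}.

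\section{Tight bounds for the expected waiting time with higher moments}\label{sec:bounds}

Section~\ref{sec:model} states the problem and Section~\ref{sec:generic} recalls the general moment bound. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:other} carries them over to other performance measures.

\subsection{The model}\label{sec:model}

Consider an M/M/$s$ queue with service rate $\mu$ and arrival rate $0\le\lambda<s\mu$. The expected stationary waiting time, including service, is
\[
W(s,\lambda)=\frac1\mu+\frac{C(s,\lambda)}{s\mu-\lambda},
\]
where $C(s,\lambda)$ is the Erlang-C probability of delay. We write $W^{(k)}$ for the $k$th derivative with respect to $\lambda$.

Fix $0\le\lo<\hi<s\mu$ and $n\ge1$. The ambiguity set $\cP_n$ consists of all distributions $\PP$ on $[\lo,\hi]$ with $\E_\PP[\Lambda^j]=m_j$ for $j=1,\dots,n$. We assume throughout that $(m_1,\dots,m_n)$ is an interior point of the set of feasible moment vectors; at a boundary point $\cP_n$ has only one element. We seek
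\[
\min_{\PP\in\cP_n}\E_\PP[W(s,\Lambda)]
\qquad\text{and}\qquad
\max_{\PP\in\cP_n}\E_\PP[W(s,\Lambda)].
\]

\subsection{Bounding the expectation of a function with a positive higher derivative}\label{sec:generic}

Give an atom of a distribution multiplicity two if it lies in $(\lo,\hi)$, and multiplicity one if it is an endpoint. It is classical \cite[Chapter~II]{KS} that $\cP_n$ contains exactly two finitely supported distributions of total multiplicity $n+1$, and that exactly one of them has an atom at $\hi$. That one is the \emph{upper principal representation} $\PP_n^+$. The other is the \emph{lower principal representation} $\PP_n^-$. We include the standard proof of their extremal property.

\begin{proposition}[Markov--Krein]\label{prop:MK}
Let $\phi\in C^{n+1}[\lo,\hi]$ satisfy $\phi^{(n+1)}>0$ on $(\lo,\hi)$. Then $\PP_n^+$ is the unique maximizer and $\PP_n^-$ the unique minimizer of $\E_\PP[\phi(\Lambda)]$ over $\cP_n$.
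\end{proposition}

\begin{proof}
Let $\lambda_i$ be the atoms of $\PP_n^+$, with multiplicities $e_i$. Let $M$ be the polynomial of degree at most $n$ that interpolates $\phi$ at the $\lambda_i$ with these multiplicities. For each $\lambda\in[\lo,\hi]$ there is $\xi\in(\lo,\hi)$ with
\[
\phi(\lambda)-M(\lambda)=\frac{\phi^{(n+1)}(\xi)}{(n+1)!}\prod_i(\lambda-\lambda_i)^{e_i}.
\]
The factor $\lambda-\hi$ is nonpositive and the other factors are nonnegative. Thus $\phi\le M$, with equality only at the atoms, and for $\PP\in\cP_n$,
\[
\E_\PP[\phi(\Lambda)]\le\E_\PP[M(\Lambda)]=\E_{\PP_n^+}[M(\Lambda)]=\E_{\PP_n^+}[\phi(\Lambda)].
\]
Equality forces $\PP$ to be supported on the $\lambda_i$, and the moments then determine its weights. For $\PP_n^-$ the factor $\lambda-\hi$ is absent, so the inequalities are reversed.
\end{proof}

For $n\le4$ the principal representations have closed forms. Let $\sigma^2=m_2-m_1^2$ and $X=(\Lambda-m_1)/\sigma$. Let $[A,B]$ be the range of $X$, let $\alpha_3=\E[X^3]$ and $\alpha_4=\E[X^4]$ be the skewness and kurtosis, and put
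\[
\pi(t)=t^2-\alpha_3t-1,\qquad
\pi_c(t)=\pi(t)+\frac{\alpha_4-\alpha_3^2-1}{\pi(c)}\,(1+ct).
\]
A polynomial of degree at most $n$ that vanishes at all atoms has mean zero. This gives the following supports for $X$:
\begin{center}
\begin{tabular}{cll}
\toprule
$n$ & $\PP_n^-$ & $\PP_n^+$\\
\midrule
2 & $A,\ -1/A$ & $-1/B,\ B$\\
3 & the two zeros of $\pi$ & $A,\ (\alpha_3-A-B)/(1+AB),\ B$\\
4 & $A$ and the two zeros of $\pi_A$ & $B$ and the two zeros of $\pi_B$\\
\bottomrule
\end{tabular}
\end{center}
With two atoms, $t_i$ has probability $t_j/(t_j-t_i)$. With three, it has probability $(1+t_jt_k)/((t_i-t_j)(t_i-t_k))$. Here $t_j,t_k$ are the other atoms.

\subsection{Bounding the expected waiting time}\label{sec:main}

We now need the sign of $W^{(n+1)}$. The next two lemmas are the core of the paper.

\begin{lemma}[Positive derivatives]\label{lem:pos}
Let $k\ge1$.
\begin{itemize}
\item[\rm(i)] For all $k$ and $s$, $W^{(k)}(s,\lambda)>0$ whenever $\lambda<s\mu\le\lambda+\sqrt{3\lambda\mu}$.
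\item[\rm(ii)] $W^{(k)}(s,\cdot)>0$ on $(0,s\mu)$ if $k\le3$, if $k=4$ and $s\ne3$, and if $k=5$ and $s\notin\{4,5\}$.
\item[\rm(iii)] For all sufficiently large $s$ and all $k\le11$, $W^{(k)}(s,\cdot)>0$ on $(0,s\mu)$.
\end{itemize}
\end{lemma}

\begin{lemma}[Negative derivatives]\label{lem:neg}
The function $W^{(k)}(s,\cdot)$ takes negative values on $(0,s\mu)$ in each of the following cases:
\begin{itemize}
\item[\rm(i)] $s\ge3$ and $k=s+1$;
\item[\rm(ii)] $s=k=5$;
\item[\rm(iii)] $s$ is sufficiently large and $12\le k\le s$. For $k=12$ it is negative at the point where $s\mu=\lambda+\sqrt{18\lambda\mu}$.
\end{itemize}
\end{lemma}

The proofs are in Appendices~\ref{app:pos} and~\ref{app:neg}, and run as follows. Near capacity, the mean delay equals $1/(s\mu-\lambda)$ minus a function that has nonnegative real part on a complex disc. Carath\'eodory's coefficient inequality then shows that the first term dominates in every order $k\ge5$. Away from capacity, we compare the mean delay with a multiple of $\lambda^se^{-\lambda/\mu}/(s\mu-\lambda)^2$. At a first zero of $W^{(k)}$ all lower derivatives would be positive, and this bounds the error of the comparison. What remains is one explicit inequality for each of $k=4$, $5$ and $11$.

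Fix an absolute constant $s_0$ such that part (iii) of both lemmas holds for $s\ge s_0$.

\begin{theorem}[Higher-order bounds for random arrival rate]\label{thm:main}
Consider an M/M/$s$ queue whose arrival rate has a distribution in $\cP_n$. Suppose that one of the following holds:
\begin{itemize}
\item[\rm(i)] $n$ and $s$ are arbitrary, and $s\mu\le\lo+\sqrt{3\lo\mu}$;
\item[\rm(ii)] $n\le2$; or $n=3$ and $s\ne3$; or $n=4$ and $s\notin\{4,5\}$;
\item[\rm(iii)] $n\le10$ and $s\ge s_0$.
\end{itemize}
Then
\begin{equation}\label{eq:main}
\E_{\PP_n^-}[W(s,\Lambda)]\le\E_\PP[W(s,\Lambda)]\le\E_{\PP_n^+}[W(s,\Lambda)]
\qquad\text{for all }\PP\in\cP_n.
\end{equation}
The lower bound is attained only by $\PP_n^-$ and the upper bound only by $\PP_n^+$.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:MK} with Lemma~\ref{lem:pos} for $k=n+1$.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
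Suppose that $n=s\ge3$, or that $(s,n)=(5,4)$, or that $s\ge s_0$ and $11\le n\le s$. Then there is a range $[\lo,\hi]\subset(0,s\mu)$ on which both bounds in \eqref{eq:main} fail for every interior moment vector. On that range $\PP_n^+$ is the unique minimizer and $\PP_n^-$ the unique maximizer.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:neg} and continuity, $W^{(n+1)}<0$ on some interval. Apply Proposition~\ref{prop:MK} to $-W$ on that interval.
\end{proof}

Hence none of the exceptions in Theorem~\ref{thm:main}(ii) can be removed, and the number ten in (iii) is best possible. The constant $3$ in (i) is not claimed to be optimal, but Lemma~\ref{lem:neg}(iii) shows that it cannot be replaced by $18$. In particular, the square root in (i) has the correct order.

Table~\ref{tab:num} illustrates the gain. In this example, adding skewness and kurtosis shrinks the gap between the bounds by a factor of almost eight.

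\begin{table}[ht]
\centering
\caption{Tight bounds for $\E[W(6,\Lambda)]$ when $\mu=1$ and $\Lambda$ has the range and the first $n$ moments of the uniform distribution on $[1,5]$}\label{tab:num}
\smallskip
\begin{tabular}{clccc}
\toprule
$n$ & Information & Lower bound & Upper bound & Gap\\
\midrule
2 & mean and variance \cite{EHHL} & 1.0675 & 1.1541 & 0.087\\
3 & also skewness & 1.0893 & 1.1200 & 0.031\\
4 & also kurtosis & 1.0956 & 1.1067 & 0.011\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other performance measures}\label{sec:other}

The mean number of customers in the system is $L(s,\lambda)=\lambda W(s,\lambda)$. Under first-come-first-served, the $\theta$th moment of the delay before service is
\[
W_\theta(s,\lambda)=\Gamma(\theta+1)\,\frac{C(s,\lambda)}{(s\mu-\lambda)^\theta}.
\]

\begin{corollary}[Queue size and delay moments]
Under the assumptions of Theorem~\ref{thm:main}, and provided $(s,n)\ne(3,4)$, its conclusion also holds with $W$ replaced by $L$, or by $W_\theta$ for any real $\theta\ge1$.
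\end{corollary}

\begin{proof}
By Lemma~\ref{lem:pos}, the function $W-1/\mu$ and its first $n+1$ derivatives are positive on $(\lo,\hi)$. The positive functions $\lambda$ and $(s\mu-\lambda)^{1-\theta}$ have nonnegative derivatives of all orders. By Leibniz's rule, $L$ and $W_\theta$ have positive derivatives of order $n+1$, so Proposition~\ref{prop:MK} applies.
\end{proof}

\section{Rational queueing model}\label{sec:rational}

We apply the bounds to the pricing model of \cite[Section~3]{EHHL}, in the version where customers average over the prior distribution of $\Lambda$. Service has value $r$ and price $p\ge0$, and waiting costs $c>0$ per unit of time, with $r>c/\mu$. Customers do not see the queue. If $\Lambda$ has distribution $\PP$, the equilibrium joining probability is
\[
q_\PP(p)=\max\{q\in[0,1]:\ p+c\,\E_\PP[W(s,q\Lambda)]\le r\},
\]
with $\max\emptyset=0$. The firm earns revenue at rate $p\,m_1q_\PP(p)$.

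\begin{proposition}[Maximin price]
Assume condition {\rm(ii)} or {\rm(iii)} of Theorem~\ref{thm:main}. Then $q_{\PP_n^+}(p)\le q_\PP(p)\le q_{\PP_n^-}(p)$ for all $p\ge0$ and $\PP\in\cP_n$. Let $\Psi(q)=\E_{\PP_n^+}[W(s,q\Lambda)]$. The function $q(r-c\Psi(q))$ has a unique maximizer $q^*$ on $[0,1]$, and the price $p^*=r-c\Psi(q^*)$ solves
\[
\max_{p\ge0}\ \min_{\PP\in\cP_n}\ p\,m_1q_\PP(p).
\]
\end{proposition}

\begin{proof}
For $0<q\le1$, Lemma~\ref{lem:pos} shows that Proposition~\ref{prop:MK} applies to $\lambda\mapsto W(s,q\lambda)$. This orders the joining probabilities, so $\PP_n^+$ is a worst case at every price.

The function $\Psi$ is strictly increasing and convex. Hence $q(r-c\Psi(q))$ is strictly concave, and its maximum is positive because $r>c\Psi(0)$. Under $\PP_n^+$, a price that induces a joining probability $q>0$ is at most $r-c\Psi(q)$, and $p^*$ induces exactly $q^*$. Thus $p^*$ is optimal.
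\end{proof}

\section{Conclusions and further research}\label{sec:concl}

The two-moment bounds for the M/M/$s$ queue extend to any number of moments when all possible loads are close enough to capacity. On arbitrary stable ranges they extend to three and four moments, apart from three exceptional pairs $(s,n)$, and to ten but not eleven moments in large systems.

Three questions remain open. First, for $5\le n\le10$ we have not determined the values of $s$ for which the bounds hold on every range; our $s_0$ comes from a limit argument. Second, the best constant in Theorem~\ref{thm:main}(i) is only known to lie between $3$ and $18$. Third, we have not identified the extremal distributions on ranges where $W^{(n+1)}$ changes sign.

\appendix

\section{Three estimates}\label{app:tools}

By rescaling time we take $\mu=1$, and we write $a\in(0,s)$ for the arrival rate. Put
\[
y=s-a,\qquad x=\frac1y,\qquad b=\frac{y^2}{a},\qquad \varepsilon=\frac ya=bx,
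\]
and let $u(a)=W(s,a)-1$ and $C=C(s,a)=yu(a)\in(0,1)$. Note that $b$ decreases in $a$, and that the condition in Lemma~\ref{lem:pos}(i) is $b\le3$.

The normalizing constant of the stationary distribution is
\[
Z(a)=\sum_{j=0}^{s-1}\frac{a^j}{j!}+\frac{a^s}{(s-1)!\,y}=\frac{D_s(a)}{y},
\qquad D_s(z)=\sum_{j=0}^{s-1}(s-j)\frac{z^j}{j!}.
\]
The stationary probability of state $j$ is a constant times $a^j/Z(a)$. Hence $L=aZ'/Z$ and $W=Z'/Z$. This gives two expressions for $u$. The first is
\begin{equation}\label{eq:h}
u=\frac1y-h_s(a),\qquad h_s=1-\frac{D_s'}{D_s}.
\end{equation}
For the second, let $Y=e^{-a}Z$. Then
\begin{equation}\label{eq:w}
u=\frac wY,\qquad w=Y'=\frac{a^se^{-a}}{(s-1)!\,y^2},\qquad Y(0)=1.
\end{equation}
In particular $u$ is analytic at $0$, with
\begin{equation}\label{eq:zero}
u(a)=\frac{a^s}{s\cdot s!}\Big(1+\Big(\frac2s-1\Big)a+O(a^2)\Big).
\end{equation}

For fixed $a$, define $v_k$, $g_k$ and $\gamma_k$ by
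\[
y\,u(a+yt)=\sum_{k\ge0}v_kt^k,\qquad
g(t)=\frac{w(a+yt)}{w(a)}=\sum_{k\ge0}g_kt^k,\qquad \gamma_k=k!\,g_k.
\]
Then $v_0=C$, and $v_k$ has the sign of $W^{(k)}(s,a)$ for $k\ge1$.

\begin{lemma}[Estimate near capacity]\label{lem:cara}
For $k\ge1$ we have $|1-v_k|\le2(1-C)(b/4)^{k/2}$.
\end{lemma}

\begin{proof}
With $D_0=0$ and $D_1=1$, comparison of coefficients gives
\[
D_j'=D_{j-1},\qquad jD_{j+1}=(j+1+z)D_j-zD_{j-1}\qquad(j\ge1).
\]
Let $z$ be complex with $|z|-\re z\le2$. We claim that $D_j(z)\ne0$ and $|h_j(z)-\frac12|\le\frac12$ for all $j\ge1$. This holds for $j=1$, as $h_1=1$. If it holds for $j$, then $\re(zh_j)\ge(\re z-|z|)/2\ge-1$, so
\[
\re\frac{D_{j+1}}{D_j}=\frac{j+1+\re(zh_j)}{j}\ge1.
\]
Therefore $D_{j+1}(z)\neq0$ and $|D_j/D_{j+1}-\frac12|\le\frac12$, which is the claim for $j+1$.

Since $|z-a|^2=(|z|-a)^2+2a(|z|-\re z)$, the claim applies on the closed disc $|z-a|\le2\sqrt a$. So $h_s$ is analytic there and $\re h_s\ge0$. For $k\ge1$ we obtain Carath\'eodory's inequality
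\[
\frac{(2\sqrt a)^k}{k!}\,|h_s^{(k)}(a)|
=\Big|\frac1\pi\int_0^{2\pi}\re h_s(a+2\sqrt a\,e^{i\varphi})\,e^{-ik\varphi}\,d\varphi\Big|
\le2h_s(a).
\]
By \eqref{eq:h}, $yh_s(a)=1-C$ and $1-v_k=y^{k+1}h_s^{(k)}(a)/k!$. The lemma follows.
\end{proof}

For the second estimate, note that $Y(a+yt)/Y(a)=1+C\int_0^tg$. Comparing coefficients in $w=uY$ yields
\begin{equation}\label{eq:conv}
\frac{v_k}{C}=g_k-\sum_{j=0}^{k-1}v_j\,\frac{g_{k-1-j}}{k-j}.
\end{equation}
By induction, \eqref{eq:conv} shows that
\begin{equation}\label{eq:dom}
v_0,\dots,v_{k-1}\ge0\quad\Longrightarrow\quad 0\le v_j\le Cg_j\ \text{ for all }j<k.
\end{equation}
Define
\[
T_k=\sum_{j=0}^{k-1}\binom kj\gamma_j\gamma_{k-1-j}.
\]

\begin{lemma}[Criterion for positivity]\label{lem:crit}
Let $1\le k\le s$, and let $b_0>0$ satisfy $2(b_0/4)^{k/2}\le1$. Suppose that $\gamma_k>CT_k$ at every $a\in(0,s)$ with $b\ge b_0$. Then $u^{(j)}>0$ on $(0,s)$ for $0\le j\le k$.
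\end{lemma}

\begin{proof}
By \eqref{eq:zero}, $u^{(j)}(0)=0$ for $j<k$, and $u^{(k)}>0$ just to the right of $0$. Suppose that $u^{(k)}$ has a first zero $a$ in $(0,s)$. Integration from $0$ shows that $v_0,\dots,v_{k-1}>0$ at this point. If $b\ge b_0$, then \eqref{eq:conv} and \eqref{eq:dom} give $k!\,v_k\ge C(\gamma_k-CT_k)>0$. If $b\le b_0$, Lemma~\ref{lem:cara} gives $v_k>0$. Both contradict $v_k=0$. So $u^{(k)}>0$ on $(0,s)$, and the lower orders follow by integration.
\end{proof}

We shall use the admissible pairs $(k,b_0)=(4,\frac52)$, $(5,3)$ and $(11,\frac72)$. To compute the $\gamma_k$, observe that $g(t)=(1+\varepsilon t)^se^{-yt}(1-t)^{-2}$ satisfies
\[
(1-t)(1+\varepsilon t)g'=\big(2(1+\varepsilon t)+b(1-t)^2\big)g.
\]
Hence $\gamma_0=1$ and
\begin{equation}\label{eq:rec}
\gamma_{k+1}=\big((1-kx)b+k+2\big)\gamma_k+k\big((k+1)x-2\big)b\,\gamma_{k-1}+k(k-1)b\,\gamma_{k-2}.
\end{equation}
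The first five are
\begin{align*}
\gamma_1&=b+2,\qquad \gamma_2=(1-x)b^2+3b+6,\\
\gamma_3&=(1-x)(1-2x)b^3+(3-4x)b^2+12b+24,\\
\gamma_4&=Jb^2+60b+120,\qquad \gamma_5=(K+90-120x)b^2+360b+720,
\end{align*}
where
\begin{align*}
J&=(1-x)(1-2x)(1-3x)b^2+(2-10x+10x^2)b+15-20x,\\
K&=(1-x)(1-2x)(1-3x)(1-4x)b^3-(10x-40x^2+36x^3)b^2+15(1-2x)^2b.
\end{align*}

\begin{lemma}[Bound for the Erlang-C formula]\label{lem:C}
With $\kappa=(1-2x)(1+x)^2=1-3x^2-2x^3$, we have
\[
\frac1C\ge P:=1+(1+x)b+\frac\kappa3\,b^2.
\]
\end{lemma}

\begin{proof}
For $0<a\le s+1$ let
\[
F=e^{-a}\sum_{j=0}^{s-1}\frac{a^j}{j!},\qquad f=-F'=\frac{a^{s-1}e^{-a}}{(s-1)!},\qquad
R=\frac{y+1}{a}+\frac{(y-2)(y+1)^2}{3a^2}.
\]
Since $(af)'=yf$, differentiation in $a$ gives
\[
(F-afR)'=-f\,(1+yR+aR')=-f\,\frac{(y-2)^2(y+1)^2}{3a^2}\le0.
\]
At $a=s+1$ we have $R=0$ and $F>0$. Thus $F\ge afR$ throughout. For $a<s$ it follows that $1/C=1+yF/(af)\ge1+yR=P$.
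\end{proof}

\section{Proof of Lemma~\ref{lem:pos}}\label{app:pos}

\subsection{At most three servers}\label{app:small}

We have $W(1,a)=1/(1-a)$ and $W(2,a)=1/(2-a)+1/(2+a)$. All derivatives of these functions are positive on $(0,s)$.

The zeros of $D_3$ are $-2\pm i\sqrt2$. For $s=3$ and $k\ge1$, \eqref{eq:h} therefore gives
\[
v_k=1-2\re\zeta^{k+1},\qquad
\zeta=\frac{y}{-2-a+i\sqrt2}=-|\zeta|e^{i\varphi},\qquad \varphi=\arctan\frac{\sqrt2}{a+2}.
\]
As $(a+2)^2\ge8a$, we have $|\zeta|^2\le b/8$. So all $v_k$ are positive when $b\le3$, which includes all $a\ge\sqrt2$. For $a\le\sqrt2$ we have $\pi/8\le\varphi<\pi/4$, so $\cos4\varphi\le0$ and $v_3\ge1$. Thus $u'''>0$ on $(0,3)$, and $u',u''>0$ by integration from $0$. Finally, $\pi/12<\varphi<\pi/4$ for all $a\in(0,3)$, so $\cos6\varphi<0$ and $v_5>1$.

\subsection{The fourth derivative for four and five servers}\label{app:four}

Let $s\in\{4,5\}$ and $b\ge5/2$. Since $b=s/2$ at $a=s/2$, we have $a\le s/2$. Hence $x\le1/2$, $bx\ge1$ and $P>0$. The inequality $a+y\ge4$ is equivalent to $bx(4x-1)\le1$. It also gives $b\le9$ when $x\ge1/3$.

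We first show that $J>0$. Its middle term equals $2(1-3x)^2b-2bx(4x-1)\ge-2$. Its first term is nonnegative if $x\le1/3$, and is at least $-\frac23\cdot\frac1{24}\cdot81=-\frac94$ otherwise. So $J\ge5-2-\frac94>0$.

Next,
\[
T_4=5\gamma_3+10\gamma_1\gamma_2=5(1-x)(3-2x)b^3+(65-40x)b^2+180b+240,
\]
and therefore
\begin{multline*}
P(60b+120)-T_4=(5+25x-70x^2-40x^3)b^3\\+(35+100x-120x^2-80x^3)b^2+120(bx-1).
\end{multline*}
Both cubics in $x$ are concave for $x\ge0$, so they can be bounded below by their values at endpoints. They are positive on $[0,\frac13]$. On $[\frac13,\frac12]$ they are at least $-5$ and $45$, respectively, and there $b\le9$. The displayed expression is thus nonnegative.

By Lemma~\ref{lem:C}, $\gamma_4/C\ge P\gamma_4>T_4$. Lemma~\ref{lem:crit} gives $u^{(j)}>0$ on $(0,s)$ for $j\le4$.

\subsection{The fifth derivative for six or more servers}\label{app:five}

Let $s\ge6$ and $b\ge3$. Then $a\ge6-y$. Also $y\ge3$, since otherwise $a>3$ and $b<3$. In particular $\kappa>0$.

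\emph{Step 1: $K\ge-18$, and $K\ge3$ if $y\ge5$.}
With $\nu=(y-2)^2$,
\[
yK=(y-1)(y-2)(y-3)(y-4)\,\varepsilon^3-(10\nu-4)\varepsilon^2+15\nu\varepsilon.
\]
Let $3\le y\le4$. Then $\varepsilon\le2$, and the coefficient of $\varepsilon^3$ equals $(y^2-5y+5)^2-1\ge-1$. Hence $yK\ge5\nu\varepsilon(3-2\varepsilon)\ge-40$, and $K\ge-18$.

Let $y\ge19/4$. Drop the term $4\varepsilon^2$, factor out $\varepsilon$, and minimize the remaining quadratic in $\varepsilon$. This gives
\[
K\ge b(1-2x)^2\Big(15-\frac{25(y-2)}{(y-1)(y-3)(y-4)}\Big).
\]
The fraction decreases in $y$. It is less than $14$ at $y=19/4$ and equals $75/8$ at $y=5$. So $K\ge0$, and $K\ge3\cdot\frac9{25}\cdot\frac{45}8>3$ if $y\ge5$.

Let $4\le y\le19/4$. Treat $a\ge6-y$ and $y$ as independent variables in
\[
a^3(K+18)=y^2(y-1)(y-2)(y-3)(y-4)-(10\nu-4)ya+15\nu a^2+18a^3.
\]
The derivative in $a$ is $10\nu(3a-y)+4y+54a^2\ge-76+16+84>0$. It therefore suffices to take $a=6-y$. With $y=4+d$, the right-hand side becomes
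\[
\Phi(d)=96-368d+248d^2+232d^3+100d^4+14d^5+d^6.
\]
We have $\Phi(\frac25)>6$, $|\Phi'(\frac25)|<31$, and $\Phi''\ge496$ for $d\ge0$. Hence $\Phi>6-31^2/992>0$ for $d\ge0$. This completes Step~1.

\emph{Step 2: $P\gamma_5>T_5$.}
Expanding $T_5=6\gamma_4+15\gamma_1\gamma_3+10\gamma_2^2$ gives
\[
T_5=t_2b^4+(147-270x+120x^2)b^3+(570-360x)b^2+1440b+1800,
\]
where $t_2=31-101x+106x^2-36x^3$. Put
\[
t_1=27-270x+480x^2+240x^3,\qquad t_0=210-960x+720x^2+480x^3.
\]
Then, using $b\ge3$ in the last step,
\begin{align*}
T_5-P(360b+720)&=t_2b^4+t_1b^3+(-30-720x+720x^2+480x^3)b^2\\
&\qquad+(360-720x)b+1080\\
&\le b^2(t_2b^2+t_1b+t_0).
\end{align*}
With $H=K+90-120x$, it remains to prove that
\[
\Delta=\Big(\frac{\kappa H}3-t_2\Big)b^2+\big((1+x)H-t_1\big)b+H-t_0>0.
\]

If $x\le\frac15$, Step~1 gives $H\ge93-120x$. The coefficient of $b^2$ is then at least $x(61-199x+94x^2+80x^3)\ge0$. Also $t_1\le27$ and $t_0\le210-790x$. Hence
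\[
\Delta\ge3(66-120x)+(93-120x)-(210-790x)=81+310x>0.
\]

If $\frac15\le x\le\frac13$, then $a\ge1$, so $3\le b\le25$. Step~1 gives $H\ge72-120x$, whence $H\ge32$ and $(1+x)H\ge42$. The coefficient of $b^2$ is at least
\[
-7+61x-178x^2+108x^3+80x^4.
\]
This polynomial is concave on $[\frac15,\frac13]$ and exceeds $-\frac32$ at both endpoints. The convex functions $t_1$ and $t_0$ are at most $0$ and $51$, respectively, at both endpoints. Therefore $\Delta\ge b(42-\frac32b)-19>0$. This completes Step~2.

In both cases $H>0$, so $\gamma_5>0$ and $\gamma_5/C\ge P\gamma_5>T_5$. Lemma~\ref{lem:crit} gives $u^{(j)}>0$ on $(0,s)$ for $j\le5$.

\medskip
Sections~\ref{app:small}--\ref{app:five} prove part (ii) of Lemma~\ref{lem:pos}, and also part (i) for $k\le4$. For $k\ge5$ and $b\le3$, Lemma~\ref{lem:cara} gives $|1-v_k|\le2(3/4)^{5/2}<1$. This proves part (i).

\subsection{The eleventh derivative for many servers}\label{app:eleven}

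By \eqref{eq:rec}, $\gamma_k$ and $T_k$ are polynomials in $b$ and $x$. Let $\bar\gamma_k(b)$ and $\bar T_k(b)$ be their values at $x=0$. We first prove that
\begin{equation}\label{eq:limit}
\bar\gamma_{11}(b)>0\quad\text{and}\quad
\sqrt{2\pi b}\,e^{b/2}\,\bar\gamma_{11}(b)>\bar T_{11}(b)\qquad\text{for }b\ge\tfrac72.
\end{equation}
Continuing the recursion \eqref{eq:rec} at $x=0$ gives
{\small
\begin{align*}
\bar\gamma_6&=b^6-3b^5+15b^4+105b^3+630b^2+2520b+5040,\\
\bar\gamma_7&=b^7-7b^6+21b^5+105b^4+840b^3+5040b^2+20160b+40320,\\
\bar\gamma_8&=b^8-12b^7+42b^6+84b^5+945b^4+7560b^3+45360b^2+181440b+362880,\\
\bar\gamma_9&=b^9-18b^8+90b^7+945b^5+9450b^4+75600b^3+453600b^2+1814400b+3628800,\\
\bar\gamma_{10}&=b^{10}-25b^9+180b^8-270b^7+945b^6+10395b^5+103950b^4+831600b^3\\
&\qquad+4989600b^2+19958400b+39916800,\\
\bar\gamma_{11}&=b^7(b^4-33b^3+330b^2-990b+1485)+12!\sum_{i=0}^6\frac{(b/2)^i}{i!}.
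\end{align*}}%
The quartic in the last line equals
\[
\big(b^2-\tfrac{33}2b+28\big)^2+\tfrac74b^2-66b+701,
\]
which is positive because $66^2<7\cdot701$. So $\bar\gamma_{11}>0$. Put $z=b/2\ge7/4$. Since $\sqrt{7\pi}>4.6$,
\[
\frac{\sqrt{2\pi b}\,e^{b/2}\,\bar\gamma_{11}}{12!}\ge4.6\sum_{i\ge0}c_i\frac{z^i}{i!},
\qquad c_i=\sum_{l=0}^6\binom il.
\]
On the other hand,
{\small
\begin{align*}
\bar T_{11}&=12\bar\gamma_{10}+66\bar\gamma_1\bar\gamma_9+220\bar\gamma_2\bar\gamma_8+495\bar\gamma_3\bar\gamma_7+792\bar\gamma_4\bar\gamma_6+462\bar\gamma_5^2\\
&=2047b^{10}-6108b^9+47172b^8+294420b^7+2238345b^6+14467860b^5\\
&\qquad+78015960b^4+337296960b^3+1097712000b^2+2395008000b+2634508800.
\end{align*}}%
Rounding coefficients upwards, $\bar T_{11}/12!\le\sum_i\tau_iz^i/i!$, where $\tau_i=0$ for $i\ge11$ and
\begin{center}\small
\begin{tabular}{c*{13}{r}}
\toprule
$i$&0&1&2&3&4&5&6&7&8&9&10&11&12\\
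\midrule
$\tau_i$&5.5&10&18.4&34&63&116&216&397&1017&$-2369$&15880&0&0\\
$c_i$&1&2&4&8&16&32&64&127&247&466&848&1486&2510\\
\bottomrule
\end{tabular}
\end{center}
The numbers $\delta_i=4.6c_i-\tau_i$ are nonnegative, except for $\delta_0=-0.9$, $\delta_1=-0.8$ and $\delta_{10}>-12000$. The first two are offset by the term $i=3$, since $2.8z^3/6>0.9+0.8z$ for $z\ge7/4$. The terms $i=9,11,12$ together contribute at least
\[
\frac{z^{10}}{10!}\Big(\frac{45000}z+600z+87z^2\Big).
\]
For $z\le5$ the first two summands in the bracket add up to at least $12000$. For $z\ge5$ they add up to at least $2\sqrt{45000\cdot600}>10000$, and the third exceeds $2000$. So the term $i=10$ is offset too. Hence $\sum_i\delta_iz^i/i!>0$, which proves \eqref{eq:limit}.

We now pass to finite $s$. If $b\ge7/2$, then $s=y+y^2/b\le y+y^2$. So $x\to0$ as $s\to\infty$, uniformly in $b\ge7/2$. As a polynomial in $b$, $\gamma_{11}$ has leading term $b^{11}\prod_{j=1}^{10}(1-jx)$, while $T_{11}$ has degree at most $10$. Hence there is a constant $b_1\ge7/2$ such that, for all large $s$,
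\[
\gamma_{11}>|T_{11}|\ge CT_{11}\qquad\text{whenever }b\ge b_1.
\]

It remains to treat $b\in[\frac72,b_1]$. From \eqref{eq:w} and the formula for $Z$ we have $1\le Y\le1+yw$. As $C=yw/Y$, this gives
\begin{equation}\label{eq:sandwich}
\frac1{yw}\le\frac1C\le1+\frac1{yw}.
\end{equation}
By Stirling's formula, uniformly for $b$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{eq:stirling}
yw=(1+o(1))\,\frac{\sqrt s}{y\sqrt{2\pi}}\Big(1-\frac ys\Big)^se^y\longrightarrow\frac{e^{-b/2}}{\sqrt{2\pi b}}\qquad(s\to\infty).
\end{equation}
By \eqref{eq:limit} and compactness, $\gamma_{11}>yw\max(T_{11},0)\ge CT_{11}$ on $[\frac72,b_1]$ for all large $s$. Lemma~\ref{lem:crit} with $k=11$ now proves part (iii).\qed

\section{Proof of Lemma~\ref{lem:neg}}\label{app:neg}

(i) For $s\ge3$, \eqref{eq:zero} gives $u^{(s+1)}(0)<0$. By continuity, $u^{(s+1)}(a)<0$ for small $a>0$.

\medskip
(ii) Take $s=5$ and $a=1$. Then $b=16$, $x=\frac14$ and $C=\frac1{261}$, so $\gamma_1=18$, $\gamma_3=2264$ and $\gamma_5=336$. By \eqref{eq:conv}, $v_1=C(18-C)>17/261$. By Section~\ref{app:four} and \eqref{eq:dom}, all terms of the sum in \eqref{eq:conv} are nonnegative for $k=5$. Keeping only $j=1$ gives
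\[
\frac{120\,v_5}{C}\le\gamma_5-5\gamma_3v_1<336-5\cdot2264\cdot\frac{17}{261}<0.
\]

\medskip
(iii) For each $s$, choose $a$ so that $b=18$, and let $s\to\infty$. Since $6\sqrt\pi\,e^9\approx86174$, \eqref{eq:sandwich} and \eqref{eq:stirling} give $86000<1/C<87000$ for large $s$. Also $g_j\to\bar\gamma_j(18)/j!$. By \eqref{eq:rec}, these limits are as follows, to one decimal:
\begin{center}\small
\begin{tabular}{c*{7}{r}}
\toprule
$j$&0&1&2&3&4&5&6\\
$\lim g_j$&1&20&192&1174&5112.5&16778.4&42757\\
\midrule
$j$&7&8&9&10&11&12&\\
$\lim g_j$&85669.2&134478.5&161214.8&137604.7&67729.4&3975.6&\\
\bottomrule
\end{tabular}
\end{center}
All statements below hold for sufficiently large $s$. By Lemma~\ref{lem:pos}(iii) and \eqref{eq:dom}, $0\le v_j\le Cg_j$ for $j\le11$. Since $g_0<\dots<g_8$, \eqref{eq:conv} gives
\[
v_j\ge Cg_j\Big(1-C\sum_{i=0}^{j-1}\frac{g_i}{i+1}\Big)\qquad(j\le8).
\]
The sum is less than $4200$ for $j\le6$ and less than $21100$ for $j\le8$. So $v_j\ge0.95\,Cg_j$ for $j\le6$, and $v_j\ge0.75\,Cg_j$ for $j=7,8$. The table also gives
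\[
\sum_{j=3}^6\frac{g_jg_{11-j}}{12-j}>2.94\cdot10^8,\qquad
\sum_{j=7}^8\frac{g_jg_{11-j}}{12-j}>1.27\cdot10^8.
\]
Substituting in \eqref{eq:conv} with $k=12$, we find
\[
\frac{v_{12}}C<3976-\frac{(0.95\cdot2.94+0.75\cdot1.27)\cdot10^8}{87000}<3976-4300<0.
\]
This settles $k=12$.

Finally, let $12<k\le s$. If $u^{(k)}\ge0$ on $(0,s)$, then \eqref{eq:zero} and repeated integration from $0$ would give $u^{(12)}\ge0$ on $(0,s)$. This contradicts the case $k=12$.\qed

\end{document}
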